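# ON THE FAILURE OF FISCHER-TYPE NEWTON METHODS AT b-REGULAR SOLUTIONS OF COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method for the minimum function converges fast near every b-regular solution of a complementarity problem, but the corresponding merit function is nonsmooth. We ask whether an NCP-function with a differentiable merit function can do as well, at least from most starting points. The answer is negative for every positively homogeneous NCP-function with a continuous, nonvanishing gradient outside the origin, and for the penalized Fischer function. For each of them we construct a problem in four variables whose unique solution is b-regular. From every nearby starting point outside three hyperplanes, the standard line search method, with gradient steps at singular matrices, takes at most four full Newton steps and converges at best linearly. For the Fischer function we also give a rational problem in two variables, with a unique and b-regular solution, on which Newton's method diverges from almost every point of the plane. Linear problems do not show this behaviour for the Fischer function.

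**Key Words:** Nonlinear complementarity problem, NCP-function, semismooth Newton method, b-regularity, rate of convergence.

**AMS Subject Classification:** 90C33, 49M15, 65K05.

## 1 Introduction

This paper studies what is lost locally when the nonlinear complementarity problem

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0, \qquad\qquad (\mathrm{NCP}(F))$$

with a $C^1$-function $F:\mathbb R^n\to\mathbb R^n$, is reformulated so as to have a differentiable merit function.

An *NCP-function* is a function $\varphi:\mathbb R^2\to\mathbb R$ whose zero set is $\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$. It turns NCP($F$) into the system $\Phi(x)=0$, where $\Phi_i(x):=\varphi(x_i,F_i(x))$, with merit function $\Psi:=\frac12\|\Phi\|^2$. The main examples are $\min\{a,b\}$ and the Fischer function [7]

$$\varphi_F(a,b):=\sqrt{a^2+b^2}-a-b .$$

We write $\Phi_P$ and $\Phi_F$ for the respective operators.

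De Luca, Facchinei and Kanzow [5] compared these two reformulations. The merit function $\Psi_F$ is continuously differentiable, but the local theory for $\Phi_F$ assumes R-regularity [6, 4]. For $\Phi_P$ the weaker condition of b-regularity is enough. This is one of their reasons for combining the Newton direction of $\Phi_P$ with the merit function $\Psi_F$. To show that the gap is intrinsic, they give a linear problem with a b-regular solution at which the B-subdifferential of $\Phi_F$ contains a singular matrix.

On that problem, however, Newton's method for $\Phi_F$ finds the solution in a single step from almost every point. The example therefore leaves two questions open. *Can the singular matrices affect more than an exceptional set of starting points? If so, would another NCP-function with a differentiable merit function avoid the difficulty?* We prove the following.

- Let $\varphi$ satisfy Assumption 1 of Section 3, whose main requirement is positive homogeneity outside the positive quadrant. Then there is a problem with a unique, b-regular solution on which the line search algorithm of Section 2 is at best linearly convergent from *every* nearby point outside three hyperplanes (Theorem 3.1). For the Fischer function this problem is $C^\infty$.
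- For the Fischer function there is a rational problem in two variables, with a unique, b-regular solution, on which Newton's method is well defined and diverges from almost every point of $\mathbb R^2$ (Theorem 4.1).
- At a b-regular solution of a *linear* problem, Newton's method for $\Phi_F$ converges superlinearly from a set of density one, with a natural choice of step where it is not unique (Theorem 5.1). Thus no linear example could have shown the failure.

The closest earlier work, besides [5], is that of Izmailov and Kurennoy [12]. They determine the implications among b-regularity, R-regularity and the nonsingularity conditions for $\Phi_P$ and $\Phi_F$. These results concern matrices rather than iterates. Fast convergence under weaker conditions can be obtained by switching to a different local method, as in [3].

For differentiable equations with a singular Jacobian, starlike domains of linear convergence go back to Griewank [10]. They were extended to smooth reformulations of complementarity problems in [14, 9, 8]. Our method in Section 4, following the directions of the iterates, was used by Griewank and Osborne [11] at irregular singularities, where Newton's method can diverge. Our setting differs from theirs in that $\|\Phi(x)\|$ is comparable to the distance from the solution. To our knowledge, failure from almost all starting points has not been shown before at a b-regular solution.

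Section 2 describes the algorithms and revisits the example of [5]. The three theorems are proved in Sections 3, 4 and 5. Section 6 discusses their scope.

An $LC^1$-function is one with a locally Lipschitzian derivative. Norms are Euclidean, $M_{JK}$ denotes a submatrix, and $\varphi_a,\varphi_b$ are partial derivatives. "Null" and "almost every" refer to Lebesgue measure. A set has *density one* at $x^*$ if the proportion it occupies of the ball of radius $r$ about $x^*$ tends to one as $r\to0$.

## 2 Preliminaries

### 2.1 The Algorithms and the Regularity Conditions

For locally Lipschitzian $\Phi$, the B-subdifferential $\partial_B\Phi(x)$ is the set of limits of Jacobians along sequences tending to $x$. By *Newton's method* we mean the iteration $x^{k+1}=x^k+d^k$, where

$$H_kd^k=-\Phi(x^k),\qquad H_k\in\partial_B\Phi(x^k). \tag{1}$$

If $\Psi$ is $C^1$, it is globalized as follows [4, 5].

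**Line Search Algorithm**

0. Choose $x^0$, $\rho>0$, $p>1$, $\mu\in(0,1/2)$ and $\sigma\in(0,1)$. For $k=0,1,\dots$ perform Steps 1–3.
1. Select $H_k\in\partial_B\Phi(x^k)$. If $H_k$ is nonsingular, compute $d^k$ from (1). Otherwise put $d^k:=-\nabla\Psi(x^k)$.
2. If
$$\Psi(x^k+d^k)\le\sigma\Psi(x^k), \tag{2}$$
put $x^{k+1}:=x^k+d^k$ and skip Step 3.
3. If $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^p$, replace $d^k$ by $-\nabla\Psi(x^k)$. Put $x^{k+1}:=x^k+t_kd^k$, with the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that $\Psi(x^{k+1})\le\Psi(x^k)+\mu t_k\nabla\Psi(x^k)^Td^k$.

A *full Newton step* is a step with stepsize one along the solution of (1). In [5], a solution of (1) is also used when the system is singular but solvable. Remark 3.4 deals with this variant.

For a solution $x^*$, let

$$\alpha:=\{i\mid x_i^*>0\},\qquad \gamma:=\{i\mid F_i(x^*)>0\},$$

and let $\beta$ contain the remaining indices. Put $M:=F'(x^*)$. The solution is *b-regular* if $M_{\alpha\cup\delta,\alpha\cup\delta}$ is nonsingular for every $\delta\subseteq\beta$. It is *R-regular* if, in addition, the determinants of these matrices all have the same sign. It is *BD-regular* for $\Phi$ if all elements of $\partial_B\Phi(x^*)$ are nonsingular.

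A b-regular solution is BD-regular for $\Phi_P$ [5, Proposition 2.10]. By [15], Newton's method for $\Phi_P$ then converges Q-superlinearly from all nearby points, and Q-quadratically if $F$ is $LC^1$. This applies to every example below. We also recall that $|\varphi_F(a,b)|$ lies between two positive multiples of $|\min\{a,b\}|$, see [16].

### 2.2 The Example of De Luca, Facchinei and Kanzow

Example 2.1 of [5] is $F(x)=(-x_1+x_2,\,-x_2)^T$, with the b-regular solution $x^*=0$. Its singular matrix is caused by the differentiability of the merit function alone.

**Proposition 2.1** *Let $\varphi$ be any locally Lipschitzian NCP-function such that $\varphi^2$ is $C^1$. Then the solution of this example is not BD-regular for $\Phi$.*

**Proof.** The function $\varphi$ is $C^1$ wherever it is nonzero. Fix $x_2>0$. Then $x_1\mapsto\varphi(x_1,x_2-x_1)$ vanishes at $0$ and $x_2$ and nowhere in between. By Rolle's theorem it has a critical point in $(0,x_2)$. The component $\Phi_2=\varphi(x_2,-x_2)$ is nonzero and independent of $x_1$. So $\Phi'$ exists at this point and its first column is zero. Now let $x_2\to0$ and pass to a convergent subsequence of these Jacobians. $\square$

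In this example $\Phi_F$ is positively homogeneous, so $\Phi_F'(x)x=\Phi_F(x)$. Hence Newton's method reaches $x^*$ in one step whenever the Jacobian is nonsingular.

### 2.3 The Newton Equation for $\Phi_F$

For $(a,b)\ne0$ define the *weight*

$$\tau(a,b):=\frac{\sqrt{a^2+b^2}-a}{2\sqrt{a^2+b^2}-a-b}\in[0,1].$$

Then $-\nabla\varphi_F$ is a positive multiple of $(\tau,1-\tau)$. Suppose that $(x_i,F_i(x))\neq0$ and put $\tau_i:=\tau(x_i,F_i(x))$. By Euler's identity, row $i$ of the Newton equation for $x^+=x+d$ is

$$\tau_i\,x_i^++(1-\tau_i)\big(F_i(x)+\nabla F_i(x)^Td\big)=0. \tag{3}$$

The weight equals $0$ only on the positive $a$-axis and $1$ only on the positive $b$-axis. Moreover $\tau(0,-1)=1/3$, and

$$\frac{d}{dt}\,\tau(\cos t,\sin t)=\frac{\cos t+\sin t-1}{(2-\cos t-\sin t)^2}. \tag{4}$$

This derivative vanishes only on the two positive half-axes, and it is negative for $t\in(\pi/2,2\pi)$.

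## 3 A Counterexample for a Class of NCP-Functions

### 3.1 The Result

**Assumption 1**

(a) $\varphi$ is a locally Lipschitzian NCP-function and $\varphi^2$ is $C^1$.

(b) There is $c_0>0$ with $|\varphi(a,b)|\ge c_0|\min\{a,b\}|$ for all $(a,b)$.

(c) $\varphi(ta,tb)=t\varphi(a,b)$ whenever $t>0$ and $\min\{a,b\}\le0$.

(d) Either $\varphi$ is $C^m$ near $(1,0)$ for some $1\le m\le\infty$, or $\varphi$ is the penalized Fischer function $\varphi_{CCK}:=\lambda_0\varphi_F-(1-\lambda_0)a_+b_+$ of [2], with $0<\lambda_0<1$.

The function $\varphi_{CCK}$ satisfies Assumption 1. So does every positively homogeneous NCP-function with a continuous, nonvanishing gradient outside the origin; for these, (b) follows by compactness of the unit circle. Examples are $\varphi_F$, the family of Kanzow and Kleinmichel [13], and $\|(a,b)\|_r-a-b$ for $1<r<\infty$. The class also contains functions that differ from the minimum only in narrow sectors around the diagonal.

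**Theorem 3.1** *Let Assumption 1 hold and let $\theta\in[1/2,1)$. Then there is $F:\mathbb R^4\to\mathbb R^4$, of class $C^m$ (of class $LC^1$ for $\varphi_{CCK}$), such that NCP($F$) has a unique solution $x^*$, which is b-regular. Moreover, there are a union $Z$ of three hyperplanes and, for any parameters of the Line Search Algorithm, a neighbourhood $U$ of $x^*$ such that the following hold for every $x^0\in U\setminus Z$.*

*(a) After at most four steps, Newton's method has left $U$ or has reached a singular matrix.*

*(b) The Line Search Algorithm stays in $U$ and takes at most four full Newton steps altogether. Its iterates satisfy $\inf_k 3^k\|x^k-x^*\|>0$.*

*(c) If $x^0-x^*$ lies in a certain nonempty open cone, then equation (1) has no solution at any iterate $x^k$, $k\ge2$, of the Line Search Algorithm, and $\inf_k\theta^{-k}\|x^k-x^*\|>0$.*

In the construction, three nondegenerate variables act as a counter which advances only at full Newton steps. In one state of the counter, the degenerate variable is set exactly to zero. It is then moved to a set on which (1) is unsolvable and which gradient steps cannot leave.

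### 3.2 The Construction

On the open set $\{\min\{a,b\}<0\}$, the function $\varphi$ is $C^1$, its gradient is constant along rays, and

$$\varphi=a\varphi_a+b\varphi_b. \tag{5}$$

In particular $\varphi_b(0,-1)\neq0$. We first find $\kappa>0$ and $(a_0,b_0)$ such that

$$\kappa a_0+b_0=-1,\qquad D(a_0,b_0)=0,\qquad\text{where } D:=\varphi_a-\kappa\varphi_b .$$

*Case 1: $\varphi_a\varphi_b>0$ at $(0,-1)$.* Take $(a_0,b_0):=(0,-1)$ and $\kappa:=\varphi_a(0,-1)/\varphi_b(0,-1)$. This case contains $\varphi_F$ and $\varphi_{CCK}$, with $\kappa=1/2$.

*Case 2: otherwise.* Take $\kappa:=1$, so that $D(0,-1)\ne0$. By homogeneity, $|\varphi|$ tends to infinity at both ends of the line $a+b=-1$. Let $(a_0,b_0)$ minimize $|\varphi|$ on this line.

In both cases (5) gives $\varphi_b(a_0,b_0)=-\varphi(a_0,b_0)\ne0$. It also gives $D\ne0$ at the points $\pm(1,-\kappa)$. By continuity there is $K>0$ such that, for $(a,b)\neq 0$,

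$$|a|\ge K|\kappa a+b|\quad\Longrightarrow\quad\min\{a,b\}<0\ \text{ and }\ |D(a,b)|\ge1/K. \tag{6}$$

Let $\varepsilon>0$ be small; it is fixed in Lemma 3.3. Put $s:=\varepsilon a_0$, $c:=\sqrt{1-s^2}$ and $x^*:=(0,1,1,1)^T$. We use the orthonormal coordinates

$$\xi:=cx_1-s(x_2-1),\quad y_1:=sx_1+c(x_2-1),\quad y_2:=x_3-1,\quad y_3:=x_4-1 .$$

Thus $x_1=c\xi+sy_1$. Let $Z:=\{x\mid y_1y_2y_3=0\}$.

Choose three different open octants $A,B,C$ of $y$-space on which $y_1>0$. Give each of the eight octants a *successor* as follows:

- in Case 1, $A\mapsto C$ and every other octant $\mapsto A$;
- in Case 2, $A\mapsto B$, $B\mapsto C$ and every other octant $\mapsto A$.

On each octant, let $v\in\{-1,1\}^3$ be the sign vector of its successor. Put $\nu:=0$ on $A$. In Case 2, put $\nu:=a_0D(0,-1)/\varphi_b(0,-1)$ on $B$. On all remaining octants put $\nu:=1$. Define

$$\omega(y):=\exp\Big(-\sum_{i=1}^3\frac1{|y_i|}\Big),\qquad G(y):=y+\omega(y)v,\qquad h(y):=\nu y_1+(1-\nu)G_1(y).$$

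Since $\omega$ vanishes to infinite order on the coordinate planes, $G$ and $h$ extend to $C^\infty$-functions. As $y\to0$, we have $G_i/y_i\to1$ and $h/y_1\to1$.

Let $c_+$ and $c_-$ be the one-sided derivatives of $\varphi(1,\cdot)$ at $0$. They are nonzero by Assumption 1(b), and they coincide except for $\varphi_{CCK}$. Near $x^*$ define $F$, with $F(x^*)=0$, by

$$F_1(x):=-\kappa x_1-\varepsilon h(y),\qquad \varphi\big(x_{i+1},F_{i+1}(x)\big)=c_\pm\,\varepsilon\,G_i(y)\quad(i=1,2,3), \tag{7}$$

where the sign is that of $y_i$. If $\varphi$ is $C^m$ near $(1,0)$, then $F$ is $C^m$ by the implicit function theorem.

For $\varphi_{CCK}$ we have $s=0$, so $y_i=x_{i+1}-1$. Applying the implicit function theorem to the two analytic branches of $\varphi_{CCK}$ gives two $C^\infty$ pieces of $F_{i+1}$. On the hyperplane $y_i=0$ both vanish and have gradient $\varepsilon\nabla y_i$. Hence $F$ is $LC^1$.

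The rows of $M=F'(x^*)$ are $-\kappa\nabla x_1-\varepsilon\nabla y_1$ and $\varepsilon\nabla y_i$, $i=1,2,3$. We have $\alpha=\{2,3,4\}$, $\beta=\{1\}$ and

$$\det M_{\alpha\alpha}=c\varepsilon^3,\qquad\det M=-\kappa c\varepsilon^3 .$$

So $x^*$ is b-regular and not R-regular.

Extend $F$ to $\mathbb R^4$ as $\chi F+(1-\chi)M(x-x^*)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$ and small support, equal to one near $x^*$. Then, everywhere,

$$F_1=-\kappa x_1-\varepsilon m_0(x)y_1,\qquad F_{i+1}=\varepsilon m_i(x)y_i,\qquad\text{with all } m_i(x)\in[\tfrac12,2].$$

Suppose that $|\min\{x_i,F_i(x)\}|\le\eta$ for all $i$, with $\eta$ small. The inequalities $x_1,F_1,F_2\ge-\eta$ force $x_1=O(\eta)$ and $y_1=O(\eta)$. For $i=2,3$, the inequality $F_{i+1}\ge-\eta$ gives $x_{i+1}>\eta$. Hence $|F_{i+1}|\le\eta$ and $y_i=O(\eta)$.

Therefore $x^*$ is the only solution. By Assumption 1(b), the sets

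$$U:=\{x\mid\Psi(x)<\delta\}$$

shrink to $x^*$ as $\delta\to0$. We always take $\delta$ so small that (7) holds on $U$. The Line Search Algorithm does not increase $\Psi$, so it never leaves $U$.

### 3.3 Proof of the Theorem

We need two lemmas. In both, $x\in U\setminus Z$, $H\in\partial_B\Phi(x)$ and $(a,b):=(x_1,F_1(x))$. Note that $\kappa a+b=-\varepsilon h(y)$. In particular, $\min\{a,b\}<0$ when $y$ lies in $A$, $B$ or $C$.

**Lemma 3.2** *Let $\delta$ be small. If $Hd=-\Phi(x)$ and $x^+=x+d$, then*

$$y^+=\lambda v,\qquad\text{where }\ 0<\lambda=o\big(\min_i|y_i|\big)\ \text{ as } y\to0. \tag{8}$$

*If $\min\{a,b\}<0$, then $H$ is nonsingular exactly when $D(a,b)\neq0$, and every such $x^+$ satisfies*

$$D(a,b)\,x_1^+=\varepsilon\,\nu\,\varphi_b(a,b)\,y_1^+ . \tag{9}$$

*Here $v$ and $\nu$ belong to the octant of $y$.*

**Proof.** By (7), the last three equations read $G(y)+G'(y)(y^+-y)=0$. Their unique solution is $y^+=\lambda v$ with

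$$\lambda=\frac{\nabla\omega^Ty-\omega}{1+\nabla\omega^Tv}=\frac{\omega\,\big(\sum_i|y_i|^{-1}-1\big)}{1+\nabla\omega^Tv}.$$

This proves (8).

The linearization of $G_1$ at $y$ vanishes at $y^+$, so that of $h$ takes the value $\nu y_1^+$. By (5), the first equation is $\varphi_ax_1^++\varphi_b(-\kappa x_1^+-\varepsilon\nu y_1^+)=0$, which is (9). Finally, in the variables $(x_1,y)$ the matrix $H$ is block triangular. Its diagonal blocks are $D(a,b)$ and a row scaling of the nonsingular matrix $G'(y)$. $\square$

Define the *trap*

$$\mathcal T:=\{x\in U\mid \xi=0,\ y\in C\}.$$

**Lemma 3.3** *If first $\varepsilon$ and then $\delta$ are chosen small enough, the following statements hold.*

*(a) If $y\in A$ and $H$ is nonsingular, the Newton step passes test (2) and gives $x_1^+=0$. In Case 1, $x^+\in\mathcal T$.*

*(b) In Case 2, if $y\in B$ and $x_1=0$, then $H$ is nonsingular, the Newton step passes (2), and $x^+\in\mathcal T$.*

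*(c) On $\mathcal T$, equation (1) has no solution and $\partial\Psi/\partial\xi=0$.*

*(d) A step of the Line Search Algorithm that is not a full Newton step multiplies each $y_i$ by a factor of at least $1/3$. For a gradient step the factor is at least $\theta$.*

**Proof.** By (7), $\Psi(x)$ is at least a positive multiple of $\|y\|^2$. If a Newton step has $x_1^+=O(\lambda)$, then $\Psi(x^+)=O(\lambda^2)=o(\|y\|^2)$. Such a step therefore passes (2) when $\delta$ is small.

(a) Here $\nu=0$, so (9) gives $x_1^+=0$. In Case 1 we have $\xi=x_1$ and $y^+\in C$.

(b) Here $(a,b)$ is a positive multiple of $(0,-1)$, so $D\ne0$. By (9) and the choice of $\nu$, we get $x_1^+=\varepsilon a_0y_1^+=sy_1^+$. Thus $\xi^+=0$ and $y^+\in C$.

(c) On $\mathcal T$ we have $h=y_1$ and $(a,b)=\varepsilon y_1(a_0,b_0)$. Hence $D=0$, while $\nu\varphi_by_1^+\ne0$. So (9) cannot hold. Also $\partial\Phi/\partial\xi=(cD,0,0,0)^T=0$.

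(d) A damped Newton step replaces $y$ by $(1-t)y+t\lambda v$ with $t\le1/2$. The claim for such steps follows from (8).

Now suppose that a gradient step is taken. If $|a|\ge K\varepsilon|h(y)|$, then (6) and (9) show that $H$ is nonsingular and $x_1^+=O(\lambda)$. The Newton step would then have been accepted. Hence $|a|<K\varepsilon|h(y)|$.

Using (7) and the Lipschitz continuity of $\varphi$, we obtain a constant $L$, independent of $\varepsilon$, such that

$$|\Phi_1|\le L\varepsilon|y_1|,\qquad|\Phi_{i+1}|\le L\varepsilon|y_i|,$$

$$|\partial_j\Phi_1|\le L\varepsilon(\delta_{1j}+|\partial_j\omega|),\qquad|\partial_j\Phi_{i+1}|\le L\varepsilon(\delta_{ij}+|\partial_j\omega|).$$

Here $\partial_j=\partial/\partial y_j$ at fixed $\xi$, and $\delta_{ij}$ is Kronecker's symbol. If $\varphi$ is not differentiable at $(a,b)$, then $\Phi_1=0$, and this component does not contribute to $\nabla\Psi$.

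Near $y=0$ we have $|\partial_j\omega|\le|y_j|$. Consequently $|\partial_j\Psi|\le L'\varepsilon^2|y_j|$, with $L'$ independent of $\varepsilon$. Choose $\varepsilon$ with $L'\varepsilon^2\le1-\theta$. Since the coordinates are orthonormal and the stepsize is at most one, the claim follows. $\square$

**Proof of Theorem 3.1.** By (8), a full Newton step moves $y$ to the successor of its octant. By Lemma 3.3(d), any other step keeps $y$ in its octant. So the iterates never meet $Z$ while they remain in $U$, and at most two full Newton steps are taken before $y$ lies in $A$.

By Lemma 3.3(a) and (b), a full Newton step from $A$ leads to $\mathcal T$, either directly or through one more full step that follows at once. On $\mathcal T$ the matrix $H$ is singular. This proves (a).

By Lemma 3.3(c) and (d), the Line Search Algorithm takes only gradient steps on $\mathcal T$ and never leaves $\mathcal T$. Hence it takes at most four full Newton steps. At all other steps $|y_1^{k+1}|\ge|y_1^k|/3>0$. This proves (b).

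For (c), take the cone defined by $y\in A$ and $|x_1|>2K\varepsilon y_1$. There $H_0$ is nonsingular by (6). So $x^k\in\mathcal T$ and $y_1^{k+1}\ge\theta y_1^k$ for all $k\ge2$. $\square$

**Remark 3.4** For $\varphi=\varphi_F$, parts (b) and (c) remain true if singular but solvable systems (1) are used as in [5], taking the solution of least norm. Indeed, (9) then holds on all of $U\setminus Z$, and $D=0$ implies $\varphi_b\ne0$. So a singular system is solvable only if $y\in A$. There $D=0$ forces $x_1=0$, since $\varphi_F$ is strictly convex on each line $a/2+b=\text{const}<0$. The solution of least norm has $d_1=0$, passes (2) and leads to $\mathcal T$.

## 4 An Analytic Counterexample for the Fischer Function

The construction above uses flat functions, and its iterates can hit singular matrices exactly. Neither feature is needed to destroy fast convergence. In this section $\varphi=\varphi_F$ and

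$$F(x):=\begin{pmatrix}-\tfrac12x_1-x_1^2-(1-x_2)-(1-x_2)^2\\[4pt] \dfrac{x_2^2-(1+x_1^2)^2}{2(1+x_1^2)}\end{pmatrix}. \tag{10}$$

**Theorem 4.1** *For the function (10), NCP($F$) has the unique solution $x^*=(0,1)^T$, which is b-regular. For almost every $x^0\in\mathbb R^2$ the following hold.*

*(a) Newton's method for $\Phi_F$ meets only nonsingular Jacobians, and its iterates do not converge.*

*(b) For any choice of its parameters, the Line Search Algorithm does not converge Q-superlinearly to $x^*$.*

Put $z:=x_1$ and $y:=1-x_2$. The identity

$$\sqrt{x_2^2+F_2^2}=\frac{x_2^2+(1+z^2)^2}{2(1+z^2)}$$

gives

$$\Phi_2=y+z^2,\qquad F_1=-\tfrac12z-\Phi_2-y^2 .$$

At a solution we have $y=-z^2$, $z\ge0$ and $F_1=-z/2-z^4\ge0$. Hence $z=y=0$. Furthermore $\alpha=\{2\}$, $\beta=\{1\}$, $M_{22}=1$ and $\det M=-1/2$. This proves the first assertion.

Write $\tau:=\tau(z,F_1)$. By (3), the Newton map $\mathcal N:(z,y)\mapsto(z^+,y^+)$ is given by

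$$\Delta\, z^+=2(1-\tau)\,y\,(y-2z^2),\qquad y^+=z^2-2zz^+, \tag{11}$$

where $\Delta:=1-3\tau-8(1-\tau)zy$. The Jacobian is singular exactly when $\Delta=0$. The proof of the theorem rests on three lemmas, in which $u:=z/y$.

**Lemma 4.2** *There is $\delta\in(0,1)$ with the following property. If a Newton sequence with $z_ky_k\ne0$ for all $k$ converges to $x^*$, then $y_k>0$ and $\delta<|u_k|<1/\delta$ for all large $k$.*

**Proof.** Let

$$R_1:=\{0<|y|\le\delta|z|\},\qquad R_2:=\{0<|z|\le\delta y\}.$$

We take $\delta$ small and work in a neighbourhood of $x^*$ that is small in terms of $\delta$. The constants $C$, and those implied by $\asymp$, are independent of $\delta$.

On $R_1$, the weight $\tau$ is close to $\tau(1,-\frac12)<0.1$ or to $\tau(-1,\frac12)>0.7$. Hence $|\Delta|\ge1/2$, and (11) gives $|z^+|\le4|y|(|y|+2z^2)\le z^2$. Therefore

$$y^+\ge z^2/2,\qquad|u^+|\le8\,(y/z)^2+16|y|. \tag{12}$$

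So the next iterate lies in $R_2$.

On $R_2$ we have $-F_1\asymp y$. Since $\tau(t,-1)=\frac13-\frac29t+O(t^2)$ and $|zy|=|u|y^2$, it follows that $|\Delta|\asymp|u|$. By (11),

$$|z^+|\asymp \frac{y^2}{|u|},\qquad|y^+|\le C(u^2y^2+y^3),\qquad\Big|\frac{y^+}{z^+}\Big|\le C(|u|^3+|u|y). \tag{13}$$

So the next iterate lies in $R_1$.

Suppose that the sequence visits $R_1\cup R_2$ at a sufficiently late time. It then alternates between the two sets. Combine (12) and (13), and use $u^2y^2\le u^6+y^3$. Two steps from a point of $R_2$ then give

$$y^{++}\ge\frac{y^4}{Cu^2},\qquad|u^{++}|\le C(u^6+y^3).$$

Put $Y:=-\log y$ and $S:=-\log|u|\ge-\log\delta$. Both are large, so

$$0<Y^{++}\le4Y-1.9\,S,\qquad S^{++}\ge\min\{5S,\ 2.9\,Y\}.$$

The positive ratio $\zeta:=S/Y$ therefore satisfies $\zeta<4/1.9$ and

$$\zeta^{++}\ge\frac{\min\{5\zeta,\,2.9\}}{4-1.9\,\zeta}\ge\frac54\,\zeta .$$

The last inequality uses $\zeta(4-1.9\zeta)\le4/1.9$. Thus $\zeta$ is bounded and grows geometrically, a contradiction.

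Hence the sequence eventually avoids $R_1\cup R_2$. For large $k$ we then have

$$|2z_kz_{k+1}|\le\frac{2|z_k|}{\delta}\,|y_{k+1}|<|y_{k+1}|.$$

Since $y_{k+1}+2z_kz_{k+1}=z_k^2>0$, we conclude that $y_{k+1}>0$. The bounds on $|u_k|$ follow. $\square$

**Lemma 4.3** *Let $Q:=\{0<y\le\bar y,\ \delta\le|u|\le1/\delta\}$, with $\bar y>0$ small. The points whose Newton iterates all lie in $Q$ form a null set.*

**Proof.** On $Q$ we have $\tau=\tau\big(u,\,-1-\frac u2-(1+u^2)y\big)$, which is analytic in $(y,u)$ up to $y=0$. Let $\tau_0(u)$ be its value at $y=0$.

The polar angle of $(u,-1-u/2)$ increases with $u$ and stays in $(\pi/2,2\pi)$. By (4), $\tau_0$ is strictly decreasing, and $\tau_0(0)=1/3$. Thus $w:=(1-3\tau_0)/(1-\tau_0)$ is strictly increasing, with $w(0)=0$. Now (11) gives

$$y^+=y^2\big(u^2+O(y)\big),\qquad u^+=\frac{2}{u^2w(u)}+O(y), \tag{14}$$

with right-hand sides analytic up to $y=0$. In particular, the sign of $u$ is preserved.

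Each half of $Q$ is a rectangle in the coordinates $y$ and $\ell:=\log|u|$. At $y=0$ we have $\partial\ell^+/\partial\ell=-2-uw'/w\le-2$. So there is $C>0$ such that, for all small $\bar y$,

$$\frac{\partial\ell^+}{\partial\ell}\le-\frac74,\qquad\Big|\frac{\partial\ell^+}{\partial y}\Big|\le C,\qquad\Big|\frac{\partial y^+}{\partial y}\Big|+\Big|\frac{\partial y^+}{\partial\ell}\Big|\le C\bar y\qquad\text{on }Q .$$

Consider two points in the same half of $Q$ with $|y-y'|\le|\ell-\ell'|/(4C)$. A Newton step multiplies $|\ell-\ell'|$ by at least $3/2$. If $\bar y$ is small, the images again satisfy the same inequality between the two differences.

Since $\ell$ is bounded on $Q$, each segment $y=\text{const}$ in either half contains at most one point that stays in $Q$ forever. Fubini's theorem completes the proof. $\square$

**Lemma 4.4** *Let $t\in\{1,\frac12,\frac14,\dots\}$. Under each of the maps $x\mapsto x+t(\mathcal N(x)-x)$ and $x\mapsto x-t\nabla\Psi_F(x)$, the preimage of a null set is null.*

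**Proof.** The operator $\Phi_F$ is analytic on the plane with two points removed, which is connected. By the preceding proof, $\det\Phi_F'$ is not identically zero. The Jacobian determinant of each map is thus a quotient of analytic functions. It suffices to show that it is nonzero somewhere, since the map is then a local diffeomorphism almost everywhere.

By (14), the Jacobian determinant of $\mathcal N$ in the coordinates $(y,\ell)$ is $2u^2y\,\partial\ell^+/\partial\ell+O(y^2)$. This is nonzero for small $y>0$. Also $\mathcal N'(x)\to0$ as $x\to x^*$ in $Q$, which settles the damped Newton maps.

For the gradient maps, put

$$\Phi_0(z,y):=\big(\varphi_F(z,-z/2-y),\ y\big)^T .$$

In the coordinates $(z,y)$, we have $\Phi_F(re)/r\to\Phi_0(e)$ as $r\downarrow0$, in $C^2$ on compact sets of $e\ne0$. The Hessian of $\frac12\|\Phi_0\|^2$ is $\operatorname{diag}(2,5)$ at $(0,1)$ and the identity at $(0,-1)$. The first of these settles $t=1$, and the second settles $t<1$. $\square$

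**Proof of Theorem 4.1.** (a) Take the union of $\{zy=0\}$, the zero set of $\det\Phi_F'$, and the null set of Lemma 4.3. By Lemma 4.4, the Newton sequence from almost every $x^0$ avoids this union.

If such a sequence converged, its limit would be a zero of $\Phi_F$ by (1), and hence equal to $x^*$. By Lemma 4.2, a tail of the sequence would lie in $Q$. This has been excluded.

(b) There are countably many compositions of the maps in Lemma 4.4. So, for almost every $x^0$, the conclusion of (a) holds at every iterate of the Line Search Algorithm. It is therefore enough to show that Q-superlinear convergence forces all late steps to be full Newton steps.

Let $e^k:=(z_k,y_k)$, and suppose that $e^k\to0$ with $e^{k+1}=o(\|e^k\|)$. The map $\Phi_0$ is positively homogeneous and vanishes only at $0$. Hence

$$\Phi_F(x^k)=H_ke^k+o(\|e^k\|),\qquad\|\Phi_F(x^k)\|\asymp\|e^k\| .$$

For a step along the Newton direction, $H_k(e^{k+1}-e^k)=-t_k\Phi_F(x^k)$. This forces $t_k=1$ for large $k$.

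Suppose that there are infinitely many gradient steps. Along a subsequence of them, $e^k/\|e^k\|\to e$, $H_k\to H=\Phi_0'(e)$ and $t_k\to t$. Superlinear convergence gives $tH^THe=e$.

The matrix $H$ is singular, since otherwise the Newton step would pass (2). Its second row is $(0,1)$, so its first column is zero. Therefore $e=(0,\pm1)$. For $e=(0,-1)$ we have $H=\operatorname{diag}(-1,1)$, which is nonsingular. For $e=(0,1)$ we have $H^THe=5e$, so $t=1/5$. This is not a limit of admissible stepsizes. $\square$

## 5 Linear Problems

We finally show that, for the Fischer function, counterexamples of this kind have to be nonlinear. Let $F(x)=Mx+q$.

The *graph* of a square matrix $B$ has an arc $i\to j$ when $B_{ij}\ne0$. Let $N$ be the set of indices from which a path in the graph of $M$, possibly of length zero, leads to some $j$ with $q_j\ne0$. Let $S$ be the complement of $N$. Then $q_S=0$ and $M_{SN}=0$.

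If $x^k_S=0$, the rows $S$ of (1) are solved by $d_S^k=0$, and we agree to make this choice. It is automatic when $H_k$ is nonsingular.

**Theorem 5.1** *Let $F$ be affine and let $x^*$ be a b-regular solution of NCP($F$). There is a set of starting points of density one at $x^*$ from which Newton's method for $\Phi_F$, with the above choice, is well defined, converges R-quadratically to $x^*$, and satisfies*

$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|^{3/2}\qquad\text{for all }k .$$

The reason is that the weights evolve almost independently of the problem. For affine $F$, equation (3) says that $(x_i^+,F_i(x^+))$ is a multiple of $(1-\tau_i,-\tau_i)$. If this pair is nonzero, the new weight is $f_+(\tau_i)$ or $f_-(\tau_i)$, where

$$f_+(t):=\tau(1-t,-t),\qquad f_-(t):=\tau(t-1,t)=1-f_+(1-t).$$

The data $M$ and $q$ only select the sign.

Put $R:=\sqrt{t^2+(1-t)^2}$ and $g:=R-1+t=t^2/(R+1-t)$. Then $f_+=g/(1+2g)$. On $[0,1]$ we have $t^2/2\le g\le t^2$ and $g'=(g+t)/R\ge t$. Therefore

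$$t^2/6\le f_+(t)\le\min\{t^2,\tfrac13\},\qquad f_+'(t)\ge t/9 . \tag{15}$$

The proof of the theorem needs two lemmas.

**Lemma 5.2** *Let $P$ be a nonzero polynomial in $m$ variables. For almost every $t^0\in(0,1)^m$ there is $\Gamma>1$ such that every sequence with $t_i^{k+1}\in\{f_+(t_i^k),f_-(t_i^k)\}$ satisfies $|P(t^k)|\ge\Gamma^{-2^k}$ for all $k$.*

**Proof.** Let $t^0\in[\eta,1-\eta]^m$ with $\eta>0$. By (15) and induction, $\min\{t_i^j,1-t_i^j\}/9\ge(\eta/9)^{2^j}$. So each $k$-fold composition of the increasing maps $f_\pm$ has derivative at least $(\eta/9)^{2^k}$ on $[\eta,1-\eta]$.

There are $C,\vartheta>0$ such that $\{t\in[0,1]^m\mid|P(t)|<\epsilon\}$ has measure at most $C\epsilon^\vartheta$ for all $\epsilon>0$; see, e.g., [1]. Summing over $k$ and over all choices of signs, the points of $[\eta,1-\eta]^m$ at which the claim fails for a given $\Gamma$ have measure at most

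$$C\sum_{k\ge0}2^{mk}\,\big((9/\eta)^{m}\,\Gamma^{-\vartheta}\big)^{2^k}.$$

This tends to zero as $\Gamma\to\infty$. Since $\eta$ is arbitrary, the lemma follows. $\square$

**Lemma 5.3** *Let $B$ be a square matrix and $J$ a set of indices. Suppose that from each $i\in J$ some path in the graph of $B$ leaves $J$. Then*

$$\det\big(\operatorname{diag}(u_J)B_{JJ}-\operatorname{diag}((Bu)_J)\big)$$

*is a nonzero homogeneous polynomial in $u$.*

**Proof.** Number the indices by increasing distance to the complement of $J$. For $i\in J$, the smallest $j$ with $B_{ij}\ne0$ then satisfies $j<i$. Take $u_j=\epsilon^j$ and let $\epsilon\downarrow0$. Then $|(Bu)_i/u_i|\to\infty$ for every $i\in J$, so the matrix becomes strictly diagonally dominant. $\square$

**Proof of Theorem 5.1.** (1) *The block $S$.* The matrix $M_{\alpha\alpha}$ is block triangular. Its nonsingular diagonal block with index set $\alpha\cap S$ annihilates $x^*_{\alpha\cap S}$. Hence $\alpha\cap S=\emptyset$, and so $S\subseteq\beta$. Block triangularity and b-regularity now show that all principal minors of $M_{SS}$ are nonzero.

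The map $(\Phi_F)_S$ depends only on $x_S$. The equation $(\Phi_F)_S=w$ implies

$$2(x_i+w_i)\big((M_{SS}x_S)_i+w_i\big)=w_i^2,\qquad i\in S.$$

Because the principal minors are nonzero, the leading forms $x_i(M_{SS}x_S)_i$ have no common nontrivial complex zero. So this system has finitely many solutions. By the rank theorem and analyticity, the Jacobian of $(\Phi_F)_S$ is nonsingular almost everywhere.

By homogeneity, for almost every $x^0$ we therefore have $x_S^k=0$ for all $k\ge1$. If $N=\emptyset$, the proof is complete.

(2) *The iteration is well defined almost everywhere.* For $t\in\mathbb R^N$ put

$$H(t):=\operatorname{diag}(t)+(I-\operatorname{diag}(t))M_{NN},\qquad X(t):=-H(t)^{-1}(I-\operatorname{diag}(t))q_N .$$

Let $\tau^k$ be the vector of weights at $x^k$ with indices in $N$. By (3), $x_N^{k+1}=X(\tau^k)$.

Apply Lemma 5.3 to $\begin{pmatrix}M_{NN}&q_N\\0&0\end{pmatrix}$ with $J=N$, and set the last variable equal to one. This shows that

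$$\pi(x):=\det\big(\operatorname{diag}(x_N)M_{NN}-\operatorname{diag}(F_N(x))\big)$$

does not vanish identically on $\{x_S=0\}$. Choose $x$ in this subspace with $\pi(x)\neq0$ and with $x_i\ne0$, $F_i(x)\ne x_i$ for all $i\in N$. Put $t_i:=F_i(x)/(F_i(x)-x_i)$. Then $H(t)$ is nonsingular and $X(t)=x_N$. Hence

$$E:=\{t\mid\det H(t)=0\text{ or }X_i(t)=0\text{ for some }i\}$$

is contained in a proper algebraic set, and so is null.

By (4), the Jacobian determinant of $x_N^0\mapsto\tau^0$ is $\pi(x^0)$ times a factor that is nonzero almost everywhere. Together with (15), this shows that for almost every $x^0$ no sequence of maps $f_\pm$ takes $\tau^0$ into $E$. For such $x^0$ all steps are defined, and $\tau_i^{k+1}=f_\pm(\tau_i^k)$ for $i\in N$.

(3) *The determinants are not too small.* Let $J:=\beta\cap N$. Let $P(t_J)$ be the value of $\det H(t)$ when $t_i=0$ on $\alpha$ and $t_i=1$ on $\gamma$. Then $P(1,\dots,1)=\det M_{\alpha\alpha}\neq0$.

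Each $i\in J$ reaches some $j$ with $q_j\ne0$. If $j\in\beta$, then $(Mx^*)_j=-q_j\neq0$, so an arc leads from $j$ to $\alpha$. Thus Lemma 5.3 applies to $M$ and $J$.

Write $x^0=x^*+ru$ with $\|u\|\le1$. For $i\in J$, the weight $\tau_i^0=\tau(u_i,(Mu)_i)$ does not depend on $r$. By Lemma 5.3 and (4), the map $u\mapsto\tau_J^0$ is a submersion almost everywhere. So, for almost every $u$, Lemma 5.2 gives $\Gamma=\Gamma(u)$ with

$$|P(\tau_J^k)|\ge\Gamma^{-2^k}\qquad\text{for all }k.$$

(4) *Convergence.* Let $\eta_k$ be the largest of the numbers $\tau_i^k$ for $i\in\alpha$ and $1-\tau_i^k$ for $i\in\gamma$. Near $x^*$ we have $\eta_k\le C\|x^k-x^*\|^2$. Take $r$ small in terms of $\Gamma$. We show by induction that

$$\|x^k-x^*\|\le r,\qquad\eta_k\le(Cr^2)^{2^k}.$$

This is clear for $k=0$. Assume it for $k$. Then $\det H(\tau^k)=P(\tau^k_J)+O(\eta_k)$ has absolute value at least $\Gamma^{-2^k}/2$. The vector $H(\tau^k)(x^{k+1}-x^*)_N$ has the components $-\tau_i^kx_i^*-(1-\tau_i^k)F_i(x^*)$, which are $O(\eta_k)$. By Cramer's rule,

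$$\|x^{k+1}-x^*\|\le C'\,\Gamma^{2^k}\eta_k\le\min\big\{r^{2^k},\ \|x^k-x^*\|^{3/2}\big\}. \tag{16}$$

For the second bound in the minimum we used $\eta_k\le(Cr^2)^{2^k/4}\,(C\|x^k-x^*\|^2)^{3/4}$.

In particular, $x_i^{k+1}>0$ on $\alpha$ and $F_i(x^{k+1})>0$ on $\gamma$. So $f_+$ is applied on $\alpha$ and $f_-$ on $\gamma$. By (15), $\eta_{k+1}\le\eta_k^2$, which completes the induction.

Estimate (16) gives both rates. The set of $u$ for which a given $r$ is small enough increases to full measure as $r\downarrow0$. Hence the successful starting points have density one. $\square$

## 6 Final Remarks

The gap pointed out in [5] affects the iterates, and it can do so from almost every starting point. By Theorem 3.1, it cannot be closed by replacing the Fischer function with any other function satisfying Assumption 1. This gives a worst-case justification for the proposal of [5] to take the search direction and the merit function from different reformulations.

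Our counterexamples rely on exact relations between the data, and we make no claim about typical nonlinear problems. The Levenberg-Marquardt directions of [5] are not covered. For locally Lipschitzian NCP-functions with a $C^1$ square that fall outside Assumption 1, we have proved only Proposition 2.1. We do not know whether Theorem 3.1 extends to all of them.
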